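# Quadratic inference beyond the root-n rate: the exact cost of unknown eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the constant linear effects model for functional responses, the information about the coefficients under a known error covariance is often infinite. Classical efficiency theory then gives no benchmark for methods that must estimate the covariance. We find the asymptotic minimax risk, with its exact constant, when the eigenfunctions are unknown. If the eigenvalues decay like $k^{-\alpha}$ and the second moments of the covariate scores like $k^{-\tau}$, with $1<\tau<\alpha+1$, the optimal rate is $n^{-(2+\alpha-\tau)/2}$. A quadratic inference function built from resolvents of the residual covariance attains this rate without knowing $\alpha$ or $\tau$. It has consistent standard errors, and its efficiency tends to one as the number of resolvents grows. The covariate process may have infinite rank, the errors need not be Gaussian, and no eigenvalue spacing is required. The lower bound holds for all estimators, even when the eigenvalues are known.

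**Keywords:** Constant linear effects model; Functional principal component analysis; Minimax efficiency; Quadratic inference; Random matrices.

**MSC 2020:** Primary 62G20; Secondary 62R10, 62C20.

## 1. Introduction

Regression with repeated measurements gains precision when the measurements on a subject are weighted by their inverse covariance. Generalized estimating equations (Liang and Zeger, 1986) use a working model for this covariance. The quadratic inference function (QIF) of Qu, Lindsay and Li (2000) combines the estimating equations generated by several basis matrices. For responses that are curves, Guha Niyogi and Zhong (2024) form the bases from estimated eigenfunctions of the error covariance, and they obtain $\sqrt n$-consistency and asymptotic normality.

Their conditions involve the eigenvalues $\lambda_k$ and the second moments $\mathbf V_k$ of the covariates along the eigenfunctions. For $\lambda_k\asymp k^{-\alpha}$ and $\mathbf V_k\asymp k^{-\tau}$, they require $\tau>2\alpha+1$. The generalized least squares (GLS) information per subject, $\sum_k\mathbf V_k/\lambda_k$, is then finite.

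That series diverges in ordinary situations, for example whenever the covariates are as rough as the errors. Their own simulations show the effect. In their Table 1, at $n=500$, a fourth eigenfunction lowers a standard deviation from $0.0091$ to $0.0002$, although three eigenfunctions already explain $99.98\%$ of the variance. The simulated errors have rank three, so the information is infinite.

With a known covariance, infinite information permits arbitrarily accurate estimation. This singularity goes back to Grenander (1950) and also underlies near-perfect functional classification (Delaigle and Hall, 2012). It leaves the practical question open: *how accurately can the coefficients be estimated when the eigenfunctions must be learned from the same $n$ curves?*

We show that the role of the Fisher information is taken by

$$
\mathcal I_n=n\,K_{\alpha,\gamma}\sum_{k\ge1}\frac{\mathbf V_k}{\lambda_k+\lambda_n}, \tag{1}
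$$

where $\gamma$ measures how fast the GLS information diverges and $K_{\alpha,\gamma}$ is an explicit integral. There are three results. First, an initial estimator reaches the rate in (1), up to a logarithm, for symmetric errors with only two moments. Second, for independent scores, a QIF with resolvent bases is asymptotically normal at this rate, with variance arbitrarily close to $\mathcal I_n^{-1}$. Third, $\mathcal I_n^{-1}$ is the exact minimax variance for one covariate, and for several covariates with proportional $\mathbf V_k$.

The estimator is related to the data-driven bases of Qu and Lindsay (2003) and the regularized moment methods of Carrasco and Florens (2000). Its analysis uses resolvent approximations like those of Ledoit and Péché (2011) and Cheng and Montanari (2024).

The lower bound starts from Rao's (1967) covariance adjustment, which turns estimation into prediction. The closest sharp results on prediction are those of Lecoiu, Mukherjee and Sur (2026), Lu, Goodhill and Hu (2026), and Stark, Köstenberger and Dörnemann (2026). They establish optimality within classes of spectral filters in high-dimensional regression. Here we need a bound over all procedures, in an infinite-dimensional problem that may have no noise. We obtain it by adapting the entropy production method of Guo, Papanicolaou and Varadhan (1988); see Bourgade and Yau (2017) for related eigenvector dynamics. The resulting variance is a harmonic mean, as in Kolmogorov's (1941) interpolation formula.

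Section 2 gives the model and the estimator. Section 3 states the theorems, Section 4 gives examples, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Functional response model and estimation procedure

### 2.1. Basic model

We observe independent copies $(y_i,\mathbf x_i)$, $i=1,\dots,n$, of

$$
y(t)=\mathbf x(t)^{\mathrm T}\beta+e(t),\qquad t\in[0,1],
$$

where $\beta\in\mathbb R^p$ has true value $\beta_0$ and $p$ is fixed. We work in the dense limit, where the curves are observed as elements of $L^2[0,1]$. The error has covariance operator $R$ and expansion

$$
e=\sum_k\lambda_k^{1/2}\xi_k\phi_k .
$$

Here $\lambda_1\ge\lambda_2\ge\dots>0$, the $\phi_k$ form an orthonormal basis, and the scores $\xi_k$ are uncorrelated with mean zero and variance one. Inner products with $\mathbf x$ are taken componentwise. Define

$$
\mathbf V_k=\mathbb E\{\langle\mathbf x,\phi_k\rangle\langle\mathbf x,\phi_k\rangle^{\mathrm T}\},\qquad
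\mathbf A(s)=\sum_k\frac{\mathbf V_k}{\lambda_k+s},\qquad \mathbf A_n=\mathbf A(\lambda_n).
$$

### 2.2. Incorporating resolvents in QIF

Let $e_i(\beta)=y_i-\mathbf x_i^{\mathrm T}\beta$ and $\hat R(\beta)=n^{-1}\sum_ie_i(\beta)\otimes e_i(\beta)$. For $s>0$ put $W_s(\beta)=\{\hat R(\beta)+s\}^{-1}$ and

$$
\bar g_s(\beta)=\frac1n\sum_i\langle\mathbf x_i,W_s(\beta)e_i(\beta)\rangle,\qquad
\hat{\mathbf B}_s(\beta)=\frac1n\sum_i\langle\mathbf x_i,W_s(\beta)\mathbf x_i^{\mathrm T}\rangle,
$$

$$
\hat q_s(\beta)=1-n^{-1}\operatorname{tr}\{\hat R(\beta)W_s(\beta)\}.
$$

Because the weight depends on $\beta$, the slope of $\bar g_s$ is approximately $-\hat q_s\hat{\mathbf B}_s$. The factor $\hat q_s$ is essential, since we choose $s$ so small that the number of eigenfunctions in effective use is of order $n$.

Given $s_1,\dots,s_\kappa$, stack the $\bar g_{s_j}$ into $\bar g$ and the $\hat q_{s_j}\hat{\mathbf B}_{s_j}$ into $\hat{\mathbf D}$. Let $\hat{\mathbf C}$ have blocks

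$$
\hat{\mathbf C}_{jl}=n^{-1}\sum_i\langle\mathbf x_i,W_{s_j}\hat RW_{s_l}\mathbf x_i^{\mathrm T}\rangle .
$$

The quadratic inference function is $n\bar g^{\mathrm T}\hat{\mathbf C}^{-1}\bar g$. From an initial value $\tilde\beta$ we take one Gauss–Newton step:

$$
\hat\beta_\kappa=\tilde\beta+(\hat{\mathbf D}^{\mathrm T}\hat{\mathbf C}^{-1}\hat{\mathbf D})^{-1}\hat{\mathbf D}^{\mathrm T}\hat{\mathbf C}^{-1}\bar g,\qquad
\hat{\mathcal I}_\kappa=n\hat{\mathbf D}^{\mathrm T}\hat{\mathbf C}^{-1}\hat{\mathbf D}, \tag{2}
$$

with all terms evaluated at $\tilde\beta$. By the Woodbury identity, the computation needs only the inner products between the curves.

### 2.3. The initial estimate

Least squares can be too inaccurate to start (2), so we lower $s$ gradually.

**Algorithm 1.**

1. Let $\beta^{(0)}$ be the ordinary least squares estimator.
2. For $j=0,1,\dots$, put $s=2^{-j}$ and $\beta^{(j+1)}=\beta^{(j)}+(\hat q_s\hat{\mathbf B}_s)^{-1}\bar g_s$, with the right side evaluated at $\beta^{(j)}$.
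3. Stop after the first step with $\hat q_s(\beta^{(j)})\le1/2$ or $j\ge\log^2n$. Set $\tilde\beta=\beta^{(j+1)}$ and $\hat s=2^{-j}$.
4. Solve $\hat q_{\tilde s}(\tilde\beta)=1/2$ for $\tilde s$. Compute (2) with $s_j=j\tilde s$, $j=1,\dots,\kappa$.

If a step is undefined, return the last available estimate, or zero.

## 3. Asymptotic properties

Fix $M\ge3$. We use the following conditions.

- **(C1)** The sequence $\lambda_k$ is regularly varying with index $-\alpha$, where $\alpha>1$.
- **(C2)** The process $\mathbf x$ is independent of $e$, and $\sum_k\mathbf V_k$ is finite and positive definite. For all $u\in\mathbb R^p$ and $\varphi\in L^2$, $\mathbb E\langle\mathbf x^{\mathrm T}u,\varphi\rangle^4\le M(\mathbb E\langle\mathbf x^{\mathrm T}u,\varphi\rangle^2)^2$.
- **(C3)** The processes $e$ and $-e$ have the same law.
- **(C4)** The scores $\xi_k$ are independent, and $\mathbb E\xi_k^4\le M$.
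- **(C5)** For some $\gamma\in[0,1)$ and every $\rho>0$, $\mathbf A(s)^{-1/2}\mathbf A(\rho s)\mathbf A(s)^{-1/2}\to\rho^{-\gamma}\mathbf I$ as $s\downarrow0$.

**Remark 1.** Condition (C5) holds with $\gamma=0$ whenever the GLS information is finite. It also holds if $\mathbf V_k/v_k$ has a positive definite limit, where $v_k$ is regularly varying with index $-\tau<-1$. By Karamata's theorem and Potter's bounds (Bingham, Goldie and Teugels, 1987), in that case

$$
\gamma=\max\Big\{0,\frac{\alpha+1-\tau}{\alpha}\Big\},\qquad\text{and}\qquad
\mathbf A_n\sim\frac{\pi}{\alpha\sin\pi\gamma}\,\frac{n\mathbf V_n}{\lambda_n}\quad\text{if }\gamma>0 .
$$

Put $c_\alpha=(\pi/\alpha)/\sin(\pi/\alpha)$. For $0<\vartheta<\pi$, let

$$
r(\vartheta)=\left\{\frac{\sin\vartheta}{c_\alpha\sin(\vartheta-\vartheta/\alpha)}\right\}^{\alpha},\qquad
F(\vartheta)=\frac1\pi\left\{\vartheta-(\alpha-1)\frac{\sin\vartheta\,\sin(\vartheta/\alpha)}{\sin(\vartheta-\vartheta/\alpha)}\right\}.
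$$

Lemma 2 shows that $F$ is a distribution function. The constant in (1) is

$$
K=K_{\alpha,\gamma}=\int_0^\pi\frac{r(\vartheta)^\gamma\sin\vartheta}{\sin\{(1-\gamma)\vartheta\}}\,dF(\vartheta). \tag{3}
$$

In particular $K_{\alpha,0}=1$, so (1) is equivalent to the GLS information when that is finite.

The first theorem allows dependent scores and assumes no regularity of the $\mathbf V_k$.

**Theorem 1.** *Under (C1)–(C3), $(n\mathbf A_n)^{1/2}(\tilde\beta-\beta_0)=O_P(\log n)$.*

Fix sequences $(\lambda_k,\mathbf V_k)$ satisfying (C1) and (C5). Let $\mathcal P$ be the class of all models with these sequences that satisfy (C2)–(C4). Within $\mathcal P$, the coefficient, the basis $(\phi_k)$, the covariate law and the score laws all vary.

**Theorem 2.** *There are constants $0<K^{(1)}\le K^{(2)}\le\cdots$, depending only on $(\alpha,\gamma)$ and converging to $K_{\alpha,\gamma}$, with the following property. For every fixed $\kappa$, uniformly over $\mathcal P$,*

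$$
(nK^{(\kappa)}\mathbf A_n)^{1/2}(\hat\beta_\kappa-\beta_0)\xrightarrow{d}N(0,\mathbf I),\qquad
(n\mathbf A_n)^{-1/2}\hat{\mathcal I}_\kappa(n\mathbf A_n)^{-1/2}\xrightarrow{P}K^{(\kappa)}\mathbf I .
$$

Thus Wald intervals based on $\hat{\mathcal I}_\kappa$ have asymptotically correct coverage. By a diagonal argument, the variance $\mathcal I_n^{-1}$ is attained if $\kappa\to\infty$ slowly enough. The next theorem shows that it cannot be improved.

**Theorem 3.** *Suppose that $\mathbf V_k=v_k\mathbf V$ with $\sum_kv_k=1$, which is no restriction when $p=1$. Let $w\ge0$ be bounded, even and nondecreasing on $[0,\infty)$, and let $\zeta\sim N(0,1)$. For every $\mathbf c\ne0$,*

$$
\lim_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal P}\ \mathbb E\,w\left(\frac{T_n-\mathbf c^{\mathrm T}\beta}{(\mathbf c^{\mathrm T}\mathcal I_n^{-1}\mathbf c)^{1/2}}\right)=\mathbb E\,w(\zeta), \tag{4}
$$

*where the infimum is over all estimators.*

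*The bound is also local. Fix a basis $(\phi_k)$, the corresponding $R$, a function $b$ with $\langle b,\phi_k\rangle^2=v_k$, and a trace-norm neighbourhood of $R$. Then (4) remains true for the following submodel:*

- *$\mathbf x=\boldsymbol\chi\,b$, with $\boldsymbol\chi\sim N(0,\mathbf V)$;*
- *the errors are Gaussian with covariance $URU^*$ in the given neighbourhood, where $U$ is unitary and $Ub=b$.*

**Remark 2.** For $\lambda_k\sim k^{-\alpha}$ and $v_k$ proportional to $k^{-\tau}$, the minimax rates are as follows.

| Range | GLS information | Minimax rate |
|---|---|---|
| $\tau>\alpha+1$ | finite | $n^{-1/2}$ |
| $\tau=\alpha+1$ | infinite | $(n\log n)^{-1/2}$ |
| $1<\tau<\alpha+1$ | infinite | $n^{-(2+\alpha-\tau)/2}$ |

In the last two rows, known eigenfunctions would allow exact recovery of $\beta$ in the local submodel. The whole of the risk is therefore the cost of learning them.

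**Remark 3.** Consider an estimator that is regression equivariant and uses the curves only through their inner products. Examples are least squares, (2), and QIF with any number of empirical eigenfunctions. Its risk is constant on the local submodel, so the lower bound applies to it at each single model there.

## 4. Examples

**Brownian errors and smooth covariates.** Let $e$ be Brownian motion, so that $\lambda_k=\{\pi(k-1/2)\}^{-2}$ and $\phi_k(t)=\sqrt2\sin(t/\sqrt{\lambda_k})$. Let $\mathbf x$ satisfy (C2) and have absolutely continuous paths with $\mathbb E\|\mathbf x'\|^2<\infty$. Suppose that $\mathbf V_*=\mathbb E\,\mathbf x(0)\mathbf x(0)^{\mathrm T}$ is positive definite. This covers the first simulation design of Guha Niyogi and Zhong (2024), with the error series left untruncated.

Integration by parts gives $\mathbf V_k/\lambda_k\to2\mathbf V_*$. Hence $\alpha=2$, $\gamma=1/2$ and $\mathbf A_n\sim\pi n\mathbf V_*$. Here $r^{1/2}=(4/\pi)\cos(\vartheta/2)$ and $F=(\vartheta-\sin\vartheta)/\pi$, so

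$$
K_{2,1/2}=2/\pi,\qquad \mathcal I_n\sim2n^2\mathbf V_* .
$$

The rate is $1/n$. In this case the matrix $(c_{jl})$ of Appendix D is a Cauchy matrix, and

$$
\frac{K^{(\kappa)}}{K}=1-\prod_{j\le\kappa}\Big(1-\frac{2}{1+\sqrt{1+8j}}\Big)^2 .
$$

The efficiencies for $\kappa=1,2,3$ are about $0.75$, $0.91$ and $0.96$.

**Covariates as rough as the errors.** If $\mathbf V_k/\lambda_k\to\mathbf V_*$, positive definite, then $\mathcal I_n\sim c_\alpha K_{\alpha,1/\alpha}n^2\mathbf V_*$. The rate is $1/n$ for every $\alpha>1$.

## 5. Discussion

Not knowing the eigenfunctions acts, up to the factor $K_{\alpha,\gamma}$, like adding white noise of level $\lambda_n$ to the errors. When $\gamma>0$, the first $o(n)$ components carry a vanishing share of the information (1), although they carry almost all of the variance. The fraction of variance explained is therefore a poor guide to the number of components needed.

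The results have limits. The upper bounds concern fully observed curves without measurement error, with symmetric errors independent of the covariates. The lower bound remains valid for discretized or noisy data, but may not be sharp there. The minimax statement is over covariate laws with given $\mathbf V_k$ and over unknown bases. A particular covariate law of higher rank, or prior knowledge of the high-order eigenfunctions, may allow better accuracy.

## Appendix A. Some preliminary facts

Constants $C,c>0$ may depend on $p$, $M$, the sequences $(\lambda_k,\mathbf V_k)$ and quantities held fixed. They do not depend on the particular model, which gives the uniformity over $\mathcal P$. We write $\mathsf h$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy.

For a measure $H$ on $(0,\infty)$, put

$$
\Psi_H(m)=-\frac1m+\int\frac{\ell}{1+\ell m}\,H(d\ell).
$$

We use the following published facts.

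**(F1)** (Silverstein and Choi, 1995; Rubio and Mestre, 2011.) Let $\Xi$ have $N$ independent $N(0,\Sigma)$ rows. Suppose that the eigenvalues $\ell_k$ of $\Sigma$ stay in a compact subset of $(0,\infty)$, and that $N^{-1}\sum_k\delta_{\ell_k}\to H$, a finite measure of mass greater than one.

Then the spectral distribution of $\Xi\Xi^{\mathrm T}/N$ converges to a law $\mu_H$ whose Stieltjes transform satisfies $\Psi_H(m_H(z))=z$ on $\mathbb C^+$. The function $m_H$ extends continuously to $(0,\infty)$, and $\mu_H$ has density $\pi^{-1}\operatorname{Im}m_H$. For bounded deterministic vectors $u$ and $z\in\mathbb C^+$,

$$
z\,u^{\mathrm T}(\Xi^{\mathrm T}\Xi/N-z)^{-1}u+u^{\mathrm T}\{1+m_H(z)\Sigma\}^{-1}u\xrightarrow{P}0 .
$$

**(F2)** (Bakry, Gentil and Ledoux, 2014.) The logarithmic Sobolev inequality $\operatorname{Ent}(\varphi)\le C_0\int\varphi|\nabla\log\varphi|^2$ holds with $C_0=1/2$ for standard Gaussian measure. It holds with $C_0=C/d$ for Haar measure on $SO(d)$, $d\ge3$, in the Frobenius metric, and it tensorizes. When independent $N(0,t\mathbf I)$ noise is added to a random vector, the derivative of its entropy in $t$ is half its Fisher information (de Bruijn's identity).

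**(F3)** (Nualart, 2006.) Let $z$ be standard Gaussian and $v$ a Sobolev vector field. Then $\delta(v)=\langle z,v\rangle-\operatorname{div}v$ satisfies $\mathbb E\langle\nabla\varphi,v\rangle=\mathbb E\varphi\,\delta(v)$ and $\mathbb E\delta(v)^2\le\mathbb E|v|^2+\mathbb E\|\partial v\|_F^2$.

**(F4)** (Halko, Martinsson and Tropp, 2011.) If $V$ is a standard Gaussian $N\times L$ matrix with $L\ge2N+8$, its pseudoinverse satisfies $\mathbb E\|V^+\|^4\le C/L^2$.

## Appendix B. Some useful lemmas

Under (C3), write $e_i=\epsilon_ie_i^0$ with independent uniform signs $\epsilon_i$, and let $\mathcal E=\sigma(e_1^0,\dots,e_n^0)$. Then $W_s=W_s(\beta_0)$ and $q_s=\hat q_s(\beta_0)$ are $\mathcal E$-measurable. Define

$$
\mathbf B_s=\mathbb E\{\hat{\mathbf B}_s(\beta_0)\mid\mathcal E\},\qquad \mathbf H_s=-\partial_\beta\bar g_s(\beta_0),
$$

and the norms $|h|_s=|\mathbf B_s^{1/2}h|$ and $\|\mathbf G\|_s=\|\mathbf B_s^{-1/2}\mathbf G\mathbf B_s^{-1/2}\|$. Put

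$$
\Delta_s=|\mathbf B_s^{-1/2}\bar g_s(\beta_0)|+\|\hat{\mathbf B}_s(\beta_0)-\mathbf B_s\|_s+\|\mathbf H_s-q_s\mathbf B_s\|_s .
$$

**Lemma 1.** *Assume (C2) and (C3). The following hold with constants independent of $s$.*

*(a) $\mathbb E\Delta_s^2\le C/n$.*

*(b) If $\hat{\mathbf B}_s(\beta_0)\preceq2\mathbf B_s$, $|h|_s\le c$ and $s/2\le s'\le2s$, then*

$$
|\mathbf B_s^{-1/2}\{\bar g_s(\beta_0+h)-\bar g_s(\beta_0)+\mathbf H_sh\}|\le C|h|_s^2,
$$

$$
\|\hat{\mathbf B}_s(\beta_0+h)-\hat{\mathbf B}_s(\beta_0)\|_s+|\hat q_s(\beta_0+h)-q_s|\le C|h|_s,\qquad
\|\mathbf H_{s'}-\mathbf H_s\|_s\le C|s'/s-1| .
$$

*Proof.* We prove (b) first. Let $E,X_h:L^2\to\mathbb R^n$ have rows $n^{-1/2}W_s^{1/2}e_i$ and $n^{-1/2}W_s^{1/2}\mathbf x_i^{\mathrm T}h$. Then $\|E\|\le1$ and $\|X_h\|_{HS}^2=h^{\mathrm T}\hat{\mathbf B}_s(\beta_0)h$. With $Q=X_h^*X_h-E^*X_h-X_h^*E$, we have

$$
W_s(\beta_0+h)=W_s^{1/2}(1+Q)^{-1}W_s^{1/2}.
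$$

Consequently

$$
u^{\mathrm T}\bar g_s(\beta_0+h)=\operatorname{tr}X_u(1+Q)^{-1}(E-X_h)^*,
$$

$$
1-\hat q_s(\beta_0+h)=n^{-1}\operatorname{tr}(E-X_h)(1+Q)^{-1}(E-X_h)^* .
$$

Since $\|Q\|_{HS}\le C|h|_s$, a Neumann expansion gives the first two bounds, together with

$$
u^{\mathrm T}\mathbf H_sh=\operatorname{tr}X_uX_h^*(1-EE^*)-\operatorname{tr}X_uE^*X_hE^* . \tag{5}
$$

Replacing $s$ by $s'$ multiplies $E$ and $X_h$ on the right by an operator within $C|s'/s-1|$ of the identity. This gives the third bound.

For (a), condition on $\mathcal E$ and take $|u|_s=1$. Put $f_i=W_s^{1/2}\mathbf x_i^{\mathrm T}u$, $a_i=n^{-1/2}W_s^{1/2}e_i^0$ and $\omega_i=\mathbb E\langle f_1,a_i\rangle^2$. By (C2) and Minkowski's inequality, $\mathbb E\|f_i\|^2=1$ and $\mathbb E\|f_i\|^4\le M$. Since $\sum_ia_i\otimes a_i\preceq1$, we have $\sum_i\omega_i\le1$ and $\sum_{i,j}\langle a_i,a_j\rangle^2\le n$.

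Hence $u^{\mathrm T}\bar g_s=n^{-1/2}\sum_i\epsilon_i\langle f_i,a_i\rangle$ has second moment at most $1/n$, and $u^{\mathrm T}\hat{\mathbf B}_su$ has variance at most $M/n$. By (5),

$$
\begin{aligned}
u^{\mathrm T}\mathbf H_su={}&\frac1n\sum_i\|f_i\|^2(1-\|a_i\|^2)-\frac1n\sum_i\langle f_i,a_i\rangle^2\\
&-\frac1n\sum_{i\ne j}\epsilon_i\epsilon_j\{\langle f_i,f_j\rangle\langle a_i,a_j\rangle+\langle f_i,a_j\rangle\langle f_j,a_i\rangle\}.
\end{aligned}
$$

The first term has mean $q_s$ and variance at most $M/n$. The second has $L^2$ norm at most $\sqrt M/n$. The third has second moment at most $4(n+1)/n^2$. As $\mathbf H_s$ is symmetric, polarization finishes the proof. ∎

Let $H_\alpha$ be the image of Lebesgue measure on $(0,\infty)$ under $u\mapsto u^{-\alpha}$. Let $\nu_0=\delta_0$, and let $\nu_\gamma(d\ell)=\pi^{-1}\sin(\pi\gamma)\ell^{\gamma-1}d\ell$ for $\gamma>0$. Then

$$
\Psi_{H_\alpha}(m)=-\frac1m+c_\alpha m^{1/\alpha-1},\qquad \int\frac{m}{1+\ell m}\,\nu_\gamma(d\ell)=m^{1-\gamma}. \tag{6}
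$$

For a pair $(H,\nu)$ define

$$
f_{H,\nu}(x)=\int\frac{\nu(d\ell)}{|1+\ell m_H(x)|^2},\qquad J(H,\nu)=\int\frac{d\mu_H}{f_{H,\nu}} .
$$

We write $(H_j,\nu_j)\to(H,\nu)$ if the finite measures $\ell(1+\ell)^{-1}H_j$ and $(1+\ell)^{-1}\nu_j$ converge weakly to their counterparts. The angular parametrization below is the one used for free stable laws in Biane's appendix to Bercovici and Pata (1999).

**Lemma 2.** *(a) There is a law $\mu$ on $(0,\infty)$ whose Stieltjes transform $m$ solves $\Psi_{H_\alpha}(m(z))=z$. With $f=f_{H_\alpha,\nu_\gamma}$,*

$$
m(-\sigma)^{1-\gamma}=\int\frac{f\,d\mu}{x+\sigma}\quad(\sigma>0),\qquad \int\frac{d\mu}{f}=K_{\alpha,\gamma}<\infty .
$$

*(b) If the $H_j$ are as in (F1) and $(H_j,\nu_j)\to(H_\alpha,\nu_\gamma)$, then $J(H_j,\nu_j)\to K_{\alpha,\gamma}$.*

*Proof.* If $m\in\mathbb C^+$ and $\operatorname{Im}\Psi_H(m)>0$, then

$$
\int\frac{\ell^2|m|^2}{|1+\ell m|^2}\,dH<1. \tag{7}
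$$

Two distinct solutions $m,m'\in\mathbb C^+$ of $\Psi_H=z\in\mathbb C^+$ would satisfy $\int\ell^2mm'/\{(1+\ell m)(1+\ell m')\}\,dH=1$. By the Cauchy–Schwarz inequality this contradicts (7), so solutions are unique. Inequality (7) also gives $|m|\le1/\ell_*$ whenever $H([\ell_*,\infty))\ge4$.

Take any $H_j\to H_\alpha$ as in (b). A subsequence of the $m_{H_j}$ converges to the Stieltjes transform $m$ of a measure $\mu$ on $[0,\infty)$, and

$$
1-\sigma m(-\sigma)=c_\alpha m(-\sigma)^{1/\alpha}. \tag{8}
$$

Letting $\sigma\to\infty$ shows that $\mu$ has mass one. Analytic continuation gives $\Psi_{H_\alpha}(m(z))=z$.

By (6), $x_\vartheta=\Psi_{H_\alpha}(r(\vartheta)e^{i\vartheta})$ is real and positive. Uniqueness forces $\Psi_{H_\alpha}'\ne0$ at $r(\vartheta)e^{i\vartheta}$, so the local inverse continues $m$ across $x_\vartheta$, with $m(x_\vartheta)=r(\vartheta)e^{i\vartheta}$. Thus $\vartheta\mapsto x_\vartheta$ is injective. It is increasing because $x_\vartheta\to\infty$ as $\vartheta\to\pi$.

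Along this curve, $m\,dx=d\{\log m-(\alpha-1)c_\alpha m^{1/\alpha}\}$. Taking imaginary parts gives $\mu(dx_\vartheta)=dF(\vartheta)$. Since $F(0+)=0$ and $F(\pi-)=1$, the curve carries all of $\mu$. By (6),

$$
f=\operatorname{Im}(m^{1-\gamma})/\operatorname{Im}m,
$$

which identifies $\int f^{-1}d\mu$ with (3). The bound on $|m|$ keeps $f$ away from zero, so the integral is finite.

The function $m^{1-\gamma}$ is bounded and maps $\mathbb C^+$ into itself. It is positive to the left of the support of $\mu$ and vanishes at $-\infty$. It is therefore the Stieltjes transform of $\pi^{-1}\operatorname{Im}(m^{1-\gamma})\,dx=f\,d\mu$. This proves (a).

In (b), $\Psi_{H_j}\to\Psi_{H_\alpha}$ locally uniformly on $\mathbb C^+$. By Rouché's theorem and uniqueness, $m_{H_j}\to m$ uniformly near each $x_\vartheta$. So the densities of $\mu_{H_j}$ and the functions $f_{H_j,\nu_j}$ converge uniformly on compact sets of $\mu$-mass arbitrarily close to one. The uniform bound on $|m_{H_j}|$ bounds $1/f_{H_j,\nu_j}$ and controls the remaining mass. ∎

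**Lemma 3.** *Assume (C1)–(C5), and let $s=\sigma\lambda_n$ with $\sigma>0$ fixed. Let $W_{s,i}$ be $W_s$ with the term $e_i\otimes e_i/n$ removed. Then all moments of $\|(R+s)^{1/2}W_{s,i}(R+s)^{1/2}\|$ are bounded, and*

$$
q_s\xrightarrow{P}\sigma m(-\sigma),\qquad \mathbf A_n^{-1/2}\mathbf B_s\mathbf A_n^{-1/2}\xrightarrow{P}\sigma^{-1}m(-\sigma)^{\gamma-1}\mathbf I .
$$

*Proof.* By (C1) and Potter's bounds,

$$
n^{-1}\sum_k\frac{\lambda_k}{\lambda_k+\rho\lambda_n}\to c_\alpha\rho^{-1/\alpha}\qquad(\rho>0). \tag{9}
$$

Put $z_i=(R+s)^{-1/2}e_i$, with covariance $\Sigma=R(R+s)^{-1}$, and $\hat\Sigma=n^{-1}\sum_iz_i\otimes z_i$. Let

$$
S=(R+s)^{1/2}W_s(R+s)^{1/2}=(\hat\Sigma+1-\Sigma)^{-1},
$$

and define $S_i$ in the same way from $W_{s,i}$.

For the moments we use the small-ball method (Mendelson, 2015). Let $\psi(x)=\min(|x|,1)$. Symmetrization and contraction give

$$
\mathbb E\sup_{\|\varphi\|=1}\Big|n^{-1}\sum_i\psi(\langle z_i,\varphi\rangle)-\mathbb E\psi(\langle z_1,\varphi\rangle)\Big|\le4(\operatorname{tr}\Sigma/n)^{1/2}.
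$$

By (9), this is small when $\sigma$ is large. If $\langle\varphi,\Sigma\varphi\rangle\ge1/2$, then $\mathbb E\psi(\langle z_1,\varphi\rangle)\ge c$ by (C4) and the Paley–Zygmund inequality. Otherwise $\langle\varphi,(1-\Sigma)\varphi\rangle\ge1/2$. The bounded differences inequality now gives $\|S_i\|\le C$ with probability at least $1-e^{-cn}$. Decreasing $\sigma$ changes this bound by a constant factor. On the exceptional event, $\|S_i\|\le1+\lambda_1/s$, which is polynomial in $n$. This proves the moment bound.

The rest is a leave-one-out argument. Put $\Lambda_i=n^{-1}\langle z_i,S_iz_i\rangle$ and $\Lambda=n^{-1}\mathbb E\operatorname{tr}\Sigma S=O(1)$. Then

$$
Sz_i=\frac{S_iz_i}{1+\Lambda_i},\qquad S_i-S=\frac{S_iz_i\otimes S_iz_i}{n(1+\Lambda_i)} .
$$

Hence $|\operatorname{tr}\Sigma(S_i-S)|\le\|S_i\|$, and $\langle\varphi,(S_i-S)\varphi'\rangle$ has $L^2$ norm $O(1/n)$ for unit vectors. By the Efron–Stein inequality, $n^{-1}\operatorname{tr}\Sigma S$ and $\langle\varphi,S\varphi\rangle$ have variance $O(1/n)$. By (C4),

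$$
\operatorname{Var}(\Lambda_i\mid S_i)\le Cn^{-2}\|S_i\|^2\operatorname{tr}\Sigma .
$$

Thus $\mathbb E(\Lambda_i-\Lambda)^2=O(1/n)$. With $\bar q=1/(1+\Lambda)$, we obtain $q_s=n^{-1}\sum_i(1+\Lambda_i)^{-1}=\bar q+o_P(1)$.

Let $\bar S=(\bar q\Sigma+1-\Sigma)^{-1}$, so that $\bar S-S=S(\hat\Sigma-\bar q\Sigma)\bar S$. The preceding estimates give

$$
\mathbb E\langle\varphi,Sz_i\rangle\langle z_i,\bar S\varphi\rangle=\bar q\,\mathbb E\langle\varphi,S\Sigma\bar S\varphi\rangle+O(n^{-1/2}).
$$

It follows that $\mathbb E|\langle\varphi,(S-\bar S)\varphi\rangle|\le Cn^{-1/2}\|\varphi\|^2$. Summing over spectral decompositions yields

$$
\mathbf A_n^{-1/2}\{\mathbf B_s-\bar q^{-1}\mathbf A(s/\bar q)\}\mathbf A_n^{-1/2}\xrightarrow{P}0,\qquad
\Lambda=\frac1n\sum_k\frac{\lambda_k}{\bar q\lambda_k+s}+o(1).
$$

By (9), every limit point $q$ of $\bar q$ solves $1-q=c_\alpha(q/\sigma)^{1/\alpha}$. By (8), the unique solution is $q=\sigma m(-\sigma)$. Condition (C5) completes the proof. ∎

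The last two lemmas serve the lower bound. The first says that a Gram matrix formed from many comparable coordinates reveals little about one linear combination of them.

**Lemma 4.** *Let $Z$ be a standard Gaussian matrix with $N$ rows, and let $a$ be a fixed vector. Let $D$ be diagonal with entries in $(0,1]$, at least $L+2$ of which are $\ge1/2$, where $L\ge2N+8$. Then*

$$
I(Za;\,ZDZ^{\mathrm T})\le C(1+N^2/L)
$$

*with $C$ absolute.*

*Proof.* Assume $|a|=1$, and put $\eta=Za$ and $G=ZDZ^{\mathrm T}$. Choose a matrix $O$ with $L$ orthonormal columns, supported on the coordinates where $D\ge1/2$ and orthogonal to both $Da$ and $D^{-1}a$. Then $V=ZO$ is standard Gaussian and independent of $ZDa$. Define

$$
v=D^{-1}OV^+ZDa,\qquad\text{so that}\qquad a^{\mathrm T}v=0,\quad ZDv=ZDa .
$$

Moving row $i$ of $Z$ in direction $a$ changes $G$ to first order exactly as moving it in direction $v$ does. The second motion leaves $\eta$ fixed.

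By (F4), $\mathbb E|v|^2\le CN/L$. The Jacobian of $Z\mapsto v$ has rank at most $L$ and operator norm at most $2\|V^+\|+4\|V^+\|^2|ZDa|$. Hence $\mathbb E\|\partial v\|_F^2\le C$. The singular set of $v$ has codimension at least two, so $v$ is a Sobolev field. Let $\delta_i$ be its divergence (F3) with respect to the component of row $i$ orthogonal to $a$. Then $\sum_i\mathbb E\delta_i^2\le C(1+N^2/L)$.

Let $G'$ be $G$ plus independent Gaussian noise with density $\varphi$ on the symmetric matrices. Integrating by parts at fixed $\eta$ gives

$$
\partial_{\eta_i}p(g\mid\eta)=\mathbb E\{\varphi(g-G)\delta_i\mid\eta\}.
$$

Thus $\partial_{\eta_i}\log p(G'\mid\eta)=\mathbb E(\delta_i\mid\eta,G')$. The Gaussian logarithmic Sobolev inequality, applied to the law of $\eta$ given $G'$, yields $I(\eta;G')\le\frac12\sum_i\mathbb E\delta_i^2$. Let the added noise tend to zero and use lower semicontinuity of mutual information. ∎

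Next consider $N$ independent copies of a Gaussian vector

$$
\Big((\ell_k^{1/2}z_k)_{1\le k\le d},\ \ \sum_{k=0}^da_kz_k\Big),
$$

where the $z_k$ are independent standard normal variables. Assume that its covariance has eigenvalues in a fixed interval $[2t_0,C_1]$, with $t_0>0$. With $\ell_0=0$, assume that $N^{-1}\sum_{k\ge1}\delta_{\ell_k}\to H$ as in (F1) and $\sum_{k\ge0}a_k^2\delta_{\ell_k}\to\nu$.

For $0\le t\le t_0$, *model $t$* is obtained by subtracting $t\mathbf I$ from the covariance of the first $d$ coordinates. Its limits $(H^t,\nu^t)$ tend to $(H,\nu)$ as $t\to0$. In model $t$, let $\eta\in\mathbb R^N$ collect the last coordinates. Let $\Xi^t$ be the $N\times d$ matrix of the others, multiplied on the right by an independent Haar orthogonal matrix. Adding independent $N(0,t-t')$ noise to the entries of $\Xi^t$ turns model $t$ into model $t'<t$.

**Lemma 5.** *Every subsequence has a further subsequence, and times $t_N\to t\in[0,t_0]$, with the following property. For every $\varepsilon>0$ there are positive definite matrices $\Omega=\Omega(\Xi^{t_N})$ such that*

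$$
\limsup N^{-1}\mathbb E\,\mathrm{KL}\{\mathcal L(\eta\mid\Xi^{t_N})\,\|\,N(0,\Omega^{-1})\}\le\varepsilon,
$$

*and $\Omega_{ii}\le J(H^t,\nu^t)+\varepsilon+o_P(1)$ for any deterministic index $i=i_N$.*

*Proof.* Constants may depend on $t_0$, $C_1$ and $H$, but not on $\varepsilon$.

*Step 1: choice of the time.* Given $\Xi^t$ and the Haar matrix, the coordinates of $\eta$ are independent normal variables with a common variance of at least $t_0$. Hence $0\le I(\eta;\Xi^t)\le CN$. Apply de Bruijn's identity to $\mathsf h(\Xi^t)$ and to $\mathsf h(\Xi^t\mid\eta)$, and subtract. This gives

$$
I(\eta;\Xi^{t_0})-I(\eta;\Xi^0)=\frac12\int_0^{t_0}\mathbb E\|\nabla_\Xi\log p_t(\eta\mid\Xi)\|_F^2\,dt .
$$

So there is a time $t_N$ at which $\Gamma=\nabla_\Xi\log p_{t_N}(\eta\mid\Xi)$ satisfies $\mathbb E\|\Gamma\|_F^2\le CN$. Pass to a subsequence on which $t_N\to t$. In the rest of this proof, write $\Xi$ and $p$ for $\Xi^{t_N}$ and $p_{t_N}$, and write $\mu,m,f$ for the objects attached to $(H^t,\nu^t)$.

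*Step 2: spectral blocks.* Let $G=\Xi\Xi^{\mathrm T}/N$. Split $\eta$ into its regression on the unrotated matrix and independent noise. Then (F1) gives

$$
N^{-1}\eta^{\mathrm T}(G-z)^{-1}\eta\xrightarrow{P}\int\frac{m(z)}{1+\ell m(z)}\,\nu^t(d\ell).
$$

Choose finitely many disjoint compact intervals $B_j$, $j\ge1$, on which the density of $\mu$ is positive. Writing $\mu_j=\mu(B_j)$, we require

$$
\sum_j\mu_j\ge1-\varepsilon,\qquad (\operatorname{diam}\sqrt{B_j})^2\le\varepsilon\mu_j .
$$

The second requirement can be met by subdivision.

Put $P_j=1_{B_j}(G)$, $P_0=1-\sum_{j\ge1}P_j$ and $N_j=\operatorname{rank}P_j$. By Stieltjes inversion, for $j\ge1$,

$$
N_j/N\xrightarrow{P}\mu_j,\qquad |P_j\eta|^2/N_j\xrightarrow{P}f_j:=\mu_j^{-1}\int_{B_j}f\,d\mu . \tag{10}
$$

Set $\Omega=\varepsilon P_0+\sum_{j\ge1}P_j/f_j$. It has bounded norm and an orthogonally invariant law, so $\Omega_{ii}-N^{-1}\operatorname{tr}\Omega\to0$ in probability. Jensen's inequality gives $\sum_j\mu_j/f_j\le J(H^t,\nu^t)$. This proves the claim about $\Omega_{ii}$.

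*Step 3: rotation within the blocks costs little entropy.* Let $\mathcal G$ be the event that $N_j\ge N\mu_j/2$ for all $j\ge1$. Its probability tends to one. On $\mathcal G$, form $\bar\eta$ by rotating each $P_j\eta$, $j\ge1$, by an independent Haar element of $SO(N_j)$. Off $\mathcal G$, put $\bar\eta=\eta$.

The density $p$ is smooth and positive, and $p(O\eta\mid O\Xi O')=p(\eta\mid\Xi)$ for orthogonal $O,O'$. Let $\Xi=\sum_a\varsigma_au_av_a^{\mathrm T}$ be a singular value decomposition. For an antisymmetric matrix $A$ indexed by block $j$, put $A_u=\sum A_{ab}u_au_b^{\mathrm T}$ and $A_v=\sum A_{ab}v_av_b^{\mathrm T}$. Then

$$
\frac{d}{d\theta}\log p(e^{\theta A_u}\eta\mid\Xi)\Big|_{0}
=\frac{d}{d\theta}\log p(\eta\mid e^{-\theta A_u}\Xi e^{\theta A_v})\Big|_{0}
=\sum_{a,b}A_{ab}(\varsigma_a-\varsigma_b)\,u_a^{\mathrm T}\Gamma v_b .
$$

Within block $j$ we have $(\varsigma_a-\varsigma_b)^2\le\varepsilon N\mu_j\le2\varepsilon N_j$ on $\mathcal G$. So the squared gradient of $\log p$ along $SO(N_j)$ is at most $2\varepsilon N_j\sum_{a,b}(u_a^{\mathrm T}\Gamma v_b)^2$, with the sum over block $j$.

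Apply (F2) on $\prod_jSO(N_j)$ to the function $O\mapsto p(O\eta\mid\Xi)$. Integrate over $\eta$ with respect to Lebesgue measure, and then average over $\Xi$. The result is

$$
\mathsf h(\bar\eta\mid\Xi)-\mathsf h(\eta\mid\Xi)\le C\varepsilon\,\mathbb E\|\Gamma\|_F^2\le C\varepsilon N. \tag{11}
$$

*Step 4: entropy after rotation.* Condition also on the Haar matrix in $\Xi$. This can only lower the entropy, and it makes the blocks of $\bar\eta$ independent. An unrotated block has entropy at least $-CN_j$.

In a rotated block, $|P_j\eta|^2$ is a scaled noncentral chi-squared variable. It has an independent scaled $\chi_2^2$ summand, so its density is at most $1/(2t_0)$. Polar coordinates and Stirling's formula then bound the conditional entropy of the block from below by the conditional mean of

$$
\tfrac12(N_j-2)\log(2\pi e|P_j\eta|^2/N_j)-C\log N .
$$

The negative part of the logarithm is uniformly integrable, because $|P_j\eta|^2$ stochastically dominates $t_0\chi^2_{N_j}$. By (10) and (11),

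$$
\liminf N^{-1}\mathsf h(\eta\mid\Xi)\ge\tfrac12\sum_{j\ge1}\mu_j\log(2\pi ef_j)-C\varepsilon .
$$

By (10) and the uniform integrability of $|\eta|^2/N$, the expected negative log density of $N(0,\Omega^{-1})$ at $\eta$, divided by $N$, has limit superior at most

$$
\tfrac12\sum_{j\ge1}\mu_j\log(2\pi ef_j)+C\varepsilon\log(1/\varepsilon).
$$

Subtract the two bounds and rename $\varepsilon$. ∎

## Appendix C. Proof of Theorem 1

By Lemma 1(a),

$$
\Delta^*:=\max_{j\le1+\log^2n}\Delta_{2^{-j}}=O_P(n^{-1/2}\log n).
$$

Least squares has error $O_P(n^{-1/2})$. Also $\mathbf B_1\preceq\sum_k\mathbf V_k$, and $q_1\to1$ in probability. So, with probability tending to one, $\Delta^*\le n^{-1/3}$ and the statement

$$
|\beta^{(j)}-\beta_0|_s\le n^{-0.3},\qquad q_s\ge1/5,\qquad s=2^{-j}, \tag{12}
$$

holds for $j=0$. Whenever (12) holds, Lemma 1(b) gives

$$
|\beta^{(j+1)}-\beta_0|_s\le C(\Delta_s+n^{-0.6}). \tag{13}
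$$

If the algorithm continues, then $q_s\ge1/2-Cn^{-0.3}$. Since $\mathbf B_{s/2}\preceq2\mathbf B_s$ and $q_{s/2}\ge q_s/2$, statement (12) holds at $j+1$. By induction, $|\tilde\beta-\beta_0|_{\hat s}=O_P(n^{-1/2}\log n)$.

At termination, either $q_{\hat s}\le3/5$ or $\hat s\le2^{-\log^2n}$. By concavity,

$$
\mathbb E(1-q_s)\le n^{-1}\sum_k\lambda_k/(\lambda_k+s).
$$

Markov's inequality, (9) and the monotonicity of $q_s$ now give $\hat s=O_P(\lambda_n)$.

It remains to compare $\mathbf B_{\lambda_n}$ with $\mathbf A_n$. For an independent covariate curve put $\tilde{\mathbf x}=(R+\lambda_n)^{-1}\mathbf x$, and let

$$
\mathbf G=\mathbb E[\langle\tilde{\mathbf x},\{\hat R(\beta_0)+\lambda_n\}\tilde{\mathbf x}^{\mathrm T}\rangle\mid\mathcal E].
$$

The matrix Cauchy–Schwarz inequality gives $\mathbf B_{\lambda_n}\succeq\mathbf A_n\mathbf G^{-1}\mathbf A_n$, and $\mathbb E\mathbf G=\mathbf A_n$. Hence $\mathbf A_n\preceq O_P(1)\mathbf B_{\lambda_n}\preceq O_P(1)\mathbf B_{\hat s}$. ∎

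## Appendix D. Proof of Theorem 2

The algorithm is equivariant under linear changes of the covariates, so we normalize to $\mathbf A_n=\mathbf I$.

*Initial estimate.* By (8), $\sigma m(-\sigma)$ increases strictly from $0$ to $1$. We have $q_{\hat s}\ge1/5$ and $\hat s=O_P(\lambda_n)$, so Lemma 3 shows that $\log(\hat s/\lambda_n)$ is tight. With high probability, $\hat s$ is therefore one of boundedly many deterministic values. Then (13) and Lemma 1(a) give $\tilde\beta-\beta_0=O_P(n^{-1/2})$.

By Lemmas 1 and 3, $\tilde s/\lambda_n\to\sigma_*$ in probability, where $\sigma_*m(-\sigma_*)=1/2$. Put $\sigma_j=j\sigma_*$ and $\Phi(\sigma)=m(-\sigma)^{1-\gamma}$.

*Slopes and covariances.* The matrix functions $\sigma\mapsto\sigma\hat{\mathbf B}_{\sigma\lambda_n}(\tilde\beta)$ and $\sigma\mapsto\sigma\mathbf B_{\sigma\lambda_n}$ are concave and converge in probability to $\mathbf I/\Phi(\sigma)$. So they and their derivatives converge locally uniformly. The resolvent identity gives

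$$
W_s\hat RW_{s'}=(sW_s-s'W_{s'})/(s-s').
$$

Hence $\hat{\mathbf D}\to d\otimes\mathbf I$ and $\hat{\mathbf C}\to c\otimes\mathbf I$ in probability, where

$$
d_j=m(-\sigma_j)^\gamma,\qquad c_{jl}=\frac{1/\Phi(\sigma_j)-1/\Phi(\sigma_l)}{\sigma_j-\sigma_l},
$$

with a derivative on the diagonal.

*Scores.* Given $\mathcal E$, the vector $(\sqrt n\,\bar g_{\sigma_j\lambda_n}(\beta_0))_{j\le\kappa}$ is a sum of independent centred terms. By the same identity, its conditional covariance tends to $c\otimes\mathbf I$. By (C2), (C4) and the moment bound in Lemma 3, for $s=\sigma_j\lambda_n$,

$$
\mathbb E|\langle\mathbf x_i,W_se_i\rangle|^4\le\mathbb E|\langle\mathbf x_i,W_{s,i}e_i\rangle|^4\le C\{\operatorname{tr}\mathbf A(s)\}^2\le C .
$$

Lyapunov's theorem gives the limit $N(0,c\otimes\mathbf I)$.

The conditional second moment of $\sqrt n\,\partial_\sigma\bar g_{\sigma\lambda_n}(\beta_0)$ is at most $\sigma^{-2}\operatorname{tr}\mathbf B_{\sigma\lambda_n}$. Integrating in $\sigma$ shows that replacing $\sigma_j\lambda_n$ by $j\tilde s$ changes the scaled score by $o_P(1)$. Lemma 1 also gives $\mathbf H_{j\tilde s}\to d_j\mathbf I$. Therefore

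$$
\bar g(\tilde\beta)=\bar g(\beta_0)-\hat{\mathbf D}(\tilde\beta-\beta_0)+o_P(n^{-1/2}).
$$

Provided that $c$ is invertible, substitution in (2) proves both limits with $K^{(\kappa)}=d^{\mathrm T}c^{-1}d>0$.

*The constants.* Put $\varphi_j(x)=\{\Phi(\sigma_j)(x+\sigma_j)\}^{-1}$. By Lemma 2(a),

$$
c_{jl}=\int\varphi_j\varphi_l\,f\,d\mu,\qquad d_j=\int\varphi_j\,f^{-1}\,f\,d\mu .
$$

The $\varphi_j$ are linearly independent, so $c$ is invertible. Moreover, $K^{(\kappa)}$ is the squared norm of the projection of $1/f$ on $\operatorname{span}(\varphi_1,\dots,\varphi_\kappa)$ in $L^2(f\,d\mu)$.

Suppose that $\varphi\in L^2(f\,d\mu)$ is orthogonal to every $\varphi_j$. Then $\sigma\mapsto\int\varphi f(x+\sigma)^{-1}d\mu$ is bounded and analytic on $\operatorname{Re}\sigma>\sigma_*/2$. Its zeros $j\sigma_*$ violate the Blaschke condition, so it vanishes identically, and $\varphi=0$. The $\varphi_j$ are thus complete, and

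$$
K^{(\kappa)}\uparrow\int f^{-1}d\mu=K_{\alpha,\gamma}. \qquad∎
$$

## Appendix E. Proof of Theorem 3

The upper bound follows from Theorem 2 by letting $n\to\infty$ and then $\kappa\to\infty$. We prove the lower bound in the local submodel, along a subsequence that attains the limit inferior. Restricting $\beta$ to multiples of $\mathbf V^{-1}\mathbf c$ reduces the problem to $p=1$.

*Step 1: regression coordinates.* Put $g(s)=\langle b,(R+s)^{-1}b\rangle$ and $g_n=g(\lambda_n)$. Let $(\lambda_n\ell_k,\psi_k)_{k\ge1}$ be the eigenpairs of the compression of $R$ to $b^\perp$. With independent standard normal variables $z_k$, write

$$
e-\langle e,b\rangle b=\sum_{k\ge1}(\lambda_n\ell_k)^{1/2}z_k\psi_k,\qquad g_n^{1/2}\langle e,b\rangle=\sum_{k\ge0}a_kz_k .
$$

By interlacing and (C1), $n^{-1}\sum_{k\ge1}\delta_{\ell_k}\to H_\alpha$ vaguely on $(0,\infty)$. Put $\ell_0=0$. The Schur complement formula, (C5) and $\lambda_ng_n\to0$ give, for every $\rho>0$,

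$$
\sum_{k\ge0}\frac{a_k^2}{\ell_k+\rho}=\frac{g_n}{\rho\,g(\rho\lambda_n)}-\lambda_ng_n\to\rho^{\gamma-1}.
$$

By the continuity theorem for Stieltjes transforms, $\sum_{k\ge0}a_k^2\delta_{\ell_k}\to\nu_\gamma$ vaguely on $[0,\infty)$.

*Step 2: the prior.* Fix a small $\varepsilon>0$, and define

$$
\mathcal W=\{k\ge1:\varepsilon^\alpha\le\ell_k\le\varepsilon^{-\alpha}\},\qquad
\mathcal T=\{1\le k\le k_n:\ell_k<\varepsilon^\alpha\}.
$$

Here $k_n\ge n^2$ is so large that $\sum_{k>k_n}a_k^2\to0$. Let $U$ act by independent Haar orthogonal maps on $\operatorname{span}\{\psi_k:k\in\mathcal W\}$ and $\operatorname{span}\{\psi_k:k\in\mathcal T\}$, and as the identity elsewhere.

Then $Ub=b$. Uniformly in $U$,

$$
\mathbb E\|Ue-e\|^2\le4\sum_{\ell_k\le\varepsilon^{-\alpha}}\lambda_n\ell_k\to0 .
$$

Hence $URU^*\to R$ in trace norm, and for large $n$ the prior is supported in the submodel. Give $\beta$ an independent centred normal prior. Its variance will tend to infinity at fixed $n$.

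*Step 3: a location problem.* Condition on $\chi_1,\dots,\chi_n$. An orthogonal transformation across subjects produces one curve with mean $(\sum_i\chi_i^2)^{1/2}\beta b$ and $n-1$ curves of pure noise. Put $\theta=(g_n\sum_i\chi_i^2)^{1/2}\beta$. The loss is then $w\{\sqrt K\varrho_n(\hat\theta-\theta)\}$, where

$$
\varrho_n^2=\frac{n\,\mathbb E\chi^2}{\sum_i\chi_i^2}\xrightarrow{P}1 .
$$

Enlarge the sample to $N=n+\lceil\sqrt\varepsilon\,n\rceil$ curves by adding pure noise. Place the informative curve at a position $i_0\in(n,N]$, chosen below, and the other original curves before it. Reveal the components in $b^\perp$ of all $N$ curves, and the components along $b$ of the first $i_0$. This can only lower the risk.

The scores with positive indices outside $\mathcal W\cup\mathcal T$ are observed and independent of everything else. Their contributions along $b$ can be subtracted. The remaining data are

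$$
\theta+\eta_{i_0},\qquad\eta_{<i_0},\qquad\Xi_{\mathcal W},\qquad\Xi_{\mathcal T},
$$

where $\eta_i=\sum_{k\in\{0\}\cup\mathcal W\cup\mathcal T}a_kz_{ik}$, and $\Xi_{\mathcal W},\Xi_{\mathcal T}$ are the Haar-rotated matrices $(\ell_k^{1/2}z_{ik})$ of the two groups.

*Step 4: two information bounds.* Let $\eta^{\mathcal T}$ be the part of $\eta$ that comes from $\mathcal T$. After Haar rotation, $\Xi_{\mathcal T}$ carries the same information about $\eta^{\mathcal T}$ as its Gram matrix. For large $n$, at least $cn/\varepsilon$ indices in $\mathcal T$ have $\ell_k\ge\varepsilon^\alpha/2$. Independence and Lemma 4 give

$$
I(\eta;\Xi_{\mathcal T}\mid\Xi_{\mathcal W})\le I(\eta^{\mathcal T};\Xi_{\mathcal T})\le C\varepsilon N, \tag{14}
$$

with $C$ independent of $\varepsilon$.

The pair $(\Xi_{\mathcal W},\eta)$ fits the setting of Lemma 5 for every sufficiently small $t_0$, because its noise variance tends to $\nu_\gamma([0,\varepsilon^\alpha])>0$. Its limits are

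$$
H_\varepsilon=\frac{H_\alpha|_{[\varepsilon^\alpha,\varepsilon^{-\alpha}]}}{1+\sqrt\varepsilon},\qquad
\bar\nu_\varepsilon=\nu_\gamma|_{[\varepsilon^\alpha,\varepsilon^{-\alpha}]}+\nu_\gamma([0,\varepsilon^\alpha])\,\delta_0 .
$$

These tend to $(H_\alpha,\nu_\gamma)$ as $\varepsilon\to0$. By Lemma 2(b), we can choose $t_0=t_0(\varepsilon)$ so small that

$$
J_\varepsilon:=\sup_{t\le t_0}J(H_\varepsilon^t,\bar\nu_\varepsilon^t)\to K\qquad(\varepsilon\to0).
$$

Take $t_N$ and $\Omega$ from Lemma 5. Let $Q_i$ be the conditional law of coordinate $i$ given the earlier coordinates under $N(0,\Omega^{-1})$. Expand (14) and the divergence in Lemma 5 by the chain rule. All terms are nonnegative, so some deterministic $i_0\in(n,N]$ satisfies

$$
I(\eta_{i_0};\Xi_{\mathcal T}\mid\eta_{<i_0},\Xi_{\mathcal W})+\mathbb E\,\mathrm{KL}\{\mathcal L(\eta_{i_0}\mid\eta_{<i_0},\Xi^{t_N})\,\|\,Q_{i_0}\}\le C\sqrt\varepsilon . \tag{15}
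$$

The second term is computed in model $t_N$, and $C$ does not depend on $\varepsilon$.

*Step 5: comparison with a normal location model.* We make three replacements, in this order.

1. Replace $\Xi_{\mathcal T}$ by a draw from its conditional law given $(\eta_{<i_0},\Xi_{\mathcal W})$. The statistician can simulate this draw.
2. Supply $\Xi^{t_N}$ in place of $\Xi_{\mathcal W}$. The statistician recovers the joint law of $(\eta,\Xi_{\mathcal W})$ by adding independent noise.
3. Replace the conditional law of $\eta_{i_0}$ given $(\eta_{<i_0},\Xi^{t_N})$ by $Q_{i_0}$.

The second replacement cannot increase the Bayes risk. By (15) and Pinsker's inequality, the first and third change any risk by at most $C\varepsilon^{1/4}\sup w$, uniformly in $\theta$.

In the resulting experiment, $\theta$ is observed with normal noise whose conditional mean and variance are known. That variance is at least the variance given all other coordinates, which is $1/\Omega_{i_0i_0}$. The posterior of $\theta$ is normal, so its mean is a Bayes estimator for $w$. Let the prior variance tend to infinity. The minimax risk is then at least

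$$
\mathbb E\,w\{\varrho_n(K/\Omega_{i_0i_0})^{1/2}\zeta\}-C\varepsilon^{1/4},
$$

with $\zeta$ independent of $(\varrho_n,\Omega)$. By Lemma 5, its limit inferior is at least

$$
\mathbb E\,w\big[\{K/(J_\varepsilon+\varepsilon)\}^{1/2}\zeta\big]-C\varepsilon^{1/4}.
$$

Letting $\varepsilon\to0$ gives $\mathbb E\,w(\zeta)$. ∎

## References

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bercovici, H. and Pata, V. (1999). Stable laws and domains of attraction in free probability theory, with an appendix by P. Biane. *Ann. of Math.* 149, 1023–1060.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Bourgade, P. and Yau, H.-T. (2017). The eigenvector moment flow and local quantum unique ergodicity. *Comm. Math. Phys.* 350, 231–278.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16, 797–834.

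Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.* 52, 2879–2912.

Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. *J. R. Stat. Soc. B* 74, 267–286.

Grenander, U. (1950). Stochastic processes and statistical inference. *Ark. Mat.* 1, 195–277.

Guha Niyogi, P. and Zhong, P.-S. (2024). Quadratic inference with dense functional responses. arXiv:2402.13907.

Guo, M. Z., Papanicolaou, G. C. and Varadhan, S. R. S. (1988). Nonlinear diffusion limit for a system with nearest neighbor interactions. *Comm. Math. Phys.* 118, 31–59.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53, 217–288.

Kolmogorov, A. N. (1941). Interpolation and extrapolation of stationary random sequences. *Izv. Akad. Nauk SSSR Ser. Mat.* 5, 3–14.

Lecoiu, R., Mukherjee, D. and Sur, P. (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.

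Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151, 233–264.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73, 13–22.

Lu, T., Goodhill, G. J. and Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

Mendelson, S. (2015). Learning without concentration. *J. ACM* 62, Article 21.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Qu, A. and Lindsay, B. G. (2003). Building adaptive estimating equations when inverse of covariance estimation is difficult. *J. R. Stat. Soc. B* 65, 127–142.

Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. *Biometrika* 87, 823–836.

Rao, C. R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. *Proc. Fifth Berkeley Symp.* 1, 355–372.

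Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. *Statist. Probab. Lett.* 81, 592–602.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54, 295–309.

Stark, T., Köstenberger, G. and Dörnemann, N. (2026). Beyond weak convergence of signed spectral measures: eigenvector overlaps and high-dimensional prediction risk. arXiv:2611.14836.
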